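# Which Regularizers Stabilize Q-Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with function approximation can diverge. A large $\ell_2$ penalty is known to stabilize it, at the price of a bias. This paper determines which regularizers stabilize it on every Markov decision process (MDP) when their weight is arbitrarily small. The architecture may be nonlinear and the penalty nonconvex. Under a mild symmetry assumption, four properties are equivalent: uniqueness for the regularized projected Bellman equation, convergence with a target network, convergence of a single time-scale algorithm without one, and an explicit clipping inequality for the regularizer. We also determine the cost of such stability. Even when the optimal Q-function is linear in a few incoherent features, no regularizer that guarantees uniqueness on every MDP asymptotically improves on a regularized lookup table.

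## 1 Introduction

Off-policy sampling, bootstrapping and function approximation together can make Q-learning diverge (Baird, 1995; Tsitsiklis and Van Roy, 1996). Regularization is the simplest remedy, and it appears both in theory (Zhang et al., 2021) and in deep reinforcement learning (Gallici et al., 2025).

Lim and Lee (2024) proved that linear Q-learning with an $\ell_2$ penalty, called RegQ, converges for non-negative orthogonal features once the weight $\eta$ exceeds a threshold. Such a weight biases the limit. They gave a conceptual example in which their fixed-point equation is uniquely solvable for all $\eta>0$. They then proposed two directions: removing the bias, and replacing the target network of deep Q-learning by a suitably preconditioned regularizer.

The goal of this paper is to find how far regularization can go in these directions. We consider every architecture with every penalty that does not depend on the rewards or transitions. Our contributions are the following.

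1. We characterize the regularizers that work on every MDP with arbitrarily small weight, by one inequality (Theorem 3.3). Convexity is part of the conclusion and is not assumed.
2. We give a single time-scale algorithm that converges for all these regularizers. A target network does not enlarge the class (Theorem 5.1).
3. We solve the linear case explicitly. With preconditioning, the inverse Gram matrix of the distinct feature vectors must be diagonally dominant. Without it, the Gram matrix must be diagonal (Theorems 3.4 and 5.2).
4. We show that a nonlinear member of the class selects relevant variables from noiseless data, using exponentially fewer samples than any averager (Theorem 3.6).
5. We prove that stability has an exponential cost when the data are noisy. At any fixed discount factor, no regularizer that guarantees uniqueness gains asymptotically from incoherent features, and the constant in the bound is sharp (Theorem 3.7). Theorem 3.8 gives a related bound for selecting a single feature.

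**Related works:**

Gordon (1995) and Tsitsiklis and Van Roy (1996) proved convergence for approximators that do not expand the maximum norm, such as averagers, and identified expansion as a cause of divergence. Wang (2026) builds stable infinite-dimensional linear schemes on this principle. For the $\ell_2$ penalty, further convergence conditions appear in Zhang et al. (2021), Lim and Lee (2025), Yang et al. (2026) and Lee and Lim (2026). Ghosh and Bellemare (2020) study stable linear representations for a given transition matrix. Manek and Kolter (2022) give examples in which $\ell_2$ regularization yields poor solutions. To our knowledge, no earlier characterization or lower bound covers all regularizers.

Our inequality is one of the two conditions defining a nonlinear Dirichlet form. For convex functionals, its equivalence with non-expansiveness in the maximum norm is known (Barthélemy, 1996; Cipriani and Grillo, 2003), and we include that argument for completeness. What is new is that uniqueness of Bellman solutions forces it. Our convergence proof uses a smooth $\ell_p$ Lyapunov function in the spirit of Chen et al. (2020). Our lower bounds adapt the proof of the van Trees inequality (Gill and Levit, 1995).

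## 2 Preliminaries and Notations

### 2.1 Markov Decision Process

Fix a finite set $Z$ of $N$ state-action pairs. An MDP on $Z$ consists of:

- a partition of $Z$ into states, where the elements of a state are its available actions;
- mean rewards $R\in\mathbb R^Z$ and a discount factor $\gamma\in(0,1)$;
- sub-probability distributions $P(\cdot\mid z)$ on states, whose missing mass is the probability of termination.

The Bellman operator
$$\mathcal TQ(z)=R(z)+\gamma\sum_sP(s\mid z)\max_{z'\in s}Q(z')$$
is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*$. The phrase "every MDP" means that all the above data vary while $Z$ and the approximator stay fixed. When each pair is its own state, $\mathcal TQ=R+\gamma PQ$ for a substochastic matrix $P$.

Pairs are sampled from a distribution $d$, which is positive everywhere except in Theorem 3.6. We write $D=\operatorname{diag}(d)$, $\langle u,v\rangle_D=u^\top Dv$ and $\|u\|_D^2=\langle u,u\rangle_D$. Scalar functions and inequalities act on vectors coordinatewise.

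### 2.2 Regularizers

A *regularizer* is a lower semicontinuous function $\Omega:\mathbb R^Z\to[0,\infty]$ that is finite somewhere. A continuous architecture $\theta\mapsto Q_\theta$ with a continuous coercive penalty $\varrho\ge0$ defines the regularizer
$$\Omega(u)=\inf\{\varrho(\theta):Q_\theta=u\}.$$
This includes neural networks with weight decay. RegQ with feature matrix $X\in\mathbb R^{N\times h}$, whose rows are $x(z)^\top$, corresponds to
$$\Omega_X(u)=\inf\{\tfrac12\|\theta\|_2^2:X\theta=u\}.$$

**Assumption 2.1.** At least one of the following holds.

- (A1) $\Omega(u+c\mathbf 1)=\Omega(u)$ for all $u$ and all $c\in\mathbb R$.
- (A2) $Z$ consists of $m\ge2$ copies of a set $Z_0$, and $\Omega(u)=\sum_{l=1}^m\Omega_0(u^{(l)})$.

Condition (A1) holds when the model has an unpenalized output bias. Condition (A2) holds when a separate copy of one model is kept for each action, task or time step. The assumption is needed only for the converse parts of our characterizations. The convergence guarantees and the lower bounds do not use it.

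## 3 Regularized projected Bellman equation

### 3.1 Well-posedness

For $\eta>0$, the regularized projection is the nonempty set
$$\Gamma_\eta y=\operatorname*{arg\,min}_u\ \tfrac12\|u-y\|_D^2+\eta\,\Omega(u).\tag{1}$$
The regularized projected Bellman equation (RPBE) is
$$Q\in\Gamma_\eta\mathcal TQ.\tag{2}$$
For $\Omega_X$ we have $\Gamma_\eta=X(X^\top DX+\eta I)^{-1}X^\top D$, and (2) is the equation of Lim and Lee (2024).

For a differentiable architecture and penalty, each solution of (2) gives an equilibrium of the expected semi-gradient update, under any preconditioner. Uniqueness is therefore necessary for convergence to a Q-function that does not depend on the initialization.

**Definition 3.1.** The pair $(\Omega,\eta)$ is *well posed at $\gamma$* if, for uniform $d$, equation (2) has at most one solution for every MDP with discount factor $\gamma$.

**Lemma 3.2.** *Let $(\Omega,\eta)$ be well posed at $\gamma$ and let $d$ be uniform. Then $\Gamma_\eta$ is single-valued, and the following hold.*

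*(a) $\langle\Gamma_\eta y'-\Gamma_\eta y,\;y'-y\rangle_D\ge\gamma\|\Gamma_\eta y'-\Gamma_\eta y\|_D^2$.*

*(b) If $0\le y'-y\le t\mathbf 1$, then $\Gamma_\eta y'-\Gamma_\eta y\le(t/\gamma)\mathbf 1$.*

*(c) Under (A2), $\gamma\|\Gamma_\eta y'-\Gamma_\eta y\|_\infty<\|y'-y\|_\infty$ whenever $y\ne y'$.*

The proof is in Appendix A.1. By (c), the sufficient condition $\gamma\|\Gamma_\eta\|_\infty<1$ of Lim and Lee (2024) is also necessary for well-posedness under (A2).

### 3.2 Regularizers that work with every weight

Let $S_c(t)=\operatorname{sign}(t)\max(|t|-c,0)$. We say that $\Omega$ satisfies the *clipping inequality* if
$$\Omega\big(u-\tfrac12S_c(u-v)\big)+\Omega\big(v+\tfrac12S_c(u-v)\big)\le\Omega(u)+\Omega(v)\qquad\text{for all }u,v\in\mathbb R^Z,\ c\ge0.\tag{3}$$
The operation in (3) keeps $u+v$ fixed and clips $u-v$ to $[-c,c]$. The case $c=0$ is midpoint convexity.

**Theorem 3.3.** *Let $\Omega$ be a regularizer.*

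*(a) If (3) holds, then for every MDP, every $d$ and every $\eta>0$, the map $\Gamma_\eta\mathcal T$ is single-valued and is a $\gamma$-contraction in $\|\cdot\|_\infty$. In particular, (2) has a unique solution $Q_\eta$.*

*(b) Under Assumption 2.1, if $(\Omega,\eta)$ is well posed at every $\gamma<1$ along some sequence $\eta\downarrow0$, then (3) holds.*

The proof is in Appendix A.2.

For linear features the condition can be read from a matrix. Let $X$ be block diagonal with $m\ge2$ copies of $X_0\ne0$. Delete the zero rows of $X_0$, and keep one row from each group of rows that agree up to sign. Call the resulting matrix $B$, and put $K=BB^\top$.

**Theorem 3.4.** *The regularizer $\Omega_X$ satisfies (3) if and only if $K$ is invertible and $L=K^{-1}$ satisfies*
$$L_{ii}\ge\sum_{j\ne i}|L_{ij}|\qquad\text{for all }i.$$

The proof is in Appendix A.3, and examples are given in Section 6.

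### 3.3 Error analysis

Under (3) the weight can be sent to zero, so that only the approximation error remains.

**Lemma 3.5.** *If (3) holds, then for every $u$ and every subgradient $g\in\partial\Omega(u)$,*
$$\|Q_\eta-Q^*\|_\infty\le\frac{2\|u-Q^*\|_\infty+\eta\|D^{-1}g\|_\infty}{1-\gamma}.$$
*In particular, $Q_\eta\to Q^*$ as $\eta\to0$ whenever $\Omega(Q^*)<\infty$.*

Nonlinear regularizers can also generalize to pairs that are never sampled. Let $\mathcal C$ be a family of nonempty subsets covering $Z$, and put
$$\operatorname{osc}_Cu=\max_Cu-\min_Cu,\qquad\Omega_{\mathcal C}(u)=\sum_{C\in\mathcal C}\operatorname{osc}_Cu.$$
This is the hypergraph total variation of Hein et al. (2013). Section 6 shows that it satisfies (3).

**Theorem 3.6.** *Allow $d$ to vanish, and let $d_+$ be its least positive value. Suppose that its support meets every nonempty set $C\cap C'$ with $C,C'\in\mathcal C$. Then for every MDP, equation (2) with $\Omega_{\mathcal C}$ has a solution, and every solution satisfies*
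$$\|Q-Q^*\|_\infty\le\frac1{1-\gamma}\Big(\max_z\min_{C\ni z}\operatorname{osc}_CQ^*+\frac{\eta|\mathcal C|}{d_+}\Big).$$

Both results are proved in Appendix A.4.

For example, let $Z=\{\pm1\}^n$, and let $Q^*$ be an unknown decision tree of depth $\ell\le n/2$. Take $\mathcal C$ to be the subcubes that fix $\ell$ coordinates, so that the first term of the bound vanishes. By a union bound, $4^\ell(2\ell\log(2n)+\log(1/\beta))$ uniform samples meet all the required intersections with probability at least $1-\beta$. In a deterministic MDP these transitions determine (2) for the empirical $d$, and $Q^*$ is recovered as $\eta\to0$.

An averager cannot do this even for $\ell=1$. To reproduce all the functions $\pm z_j$ within $1/2$ at $z$, it needs a sampled point $z'$ with $z^\top z'\ge n/2$. By Hoeffding's inequality, one sample serves at most a fraction $e^{-n/8}$ of the points.

We now turn to noisy data and consider the easiest environment. Every episode ends after one step, $d$ is uniform, and the observed rewards are $Q^*+\sigma\xi$ with $\xi\sim\mathcal N(0,I_N)$ and $\sigma>0$. The solution of (2) for these rewards is
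$$\widehat Q=\Gamma_\eta(Q^*+\sigma\xi).$$
Let the feature vectors have unit length, and define their coherence by $\mu=\max_{z\ne z'}|x(z)^\top x(z')|$. In the next two theorems, $\Omega$ and $\eta$ may be tuned to $X$, $\sigma$ and $\gamma$, and (3) is not assumed.

**Theorem 3.7.** *Let $(\Omega,\eta)$ be well posed at $\gamma$, and suppose $\mu\le\gamma/2$. If $Q^*=X\theta$ with $\theta\sim\mathcal N(0,I_h)$, then*
$$\mathbb E\|\widehat Q-Q^*\|_D^2\ \ge\ \Big(1-\frac{2\mu}{\gamma}\Big)^2\frac{\sigma^2}{1+\sigma^2}.$$

Tabular RegQ with $\eta=\sigma^2/N$ ignores the features and is well posed. Its error is exactly $\sigma^2/(1+\sigma^2)$, so the bound is sharp as $\mu\to0$. Least squares on the features, by comparison, has error at most $\sigma^2h/N$.

Random features in $\{\pm1/\sqrt h\}^h$ have $\mu\le\sqrt{6\log N/h}$ with probability at least $1-1/N$. Hence, for $\log N\ll h\ll N$, a table is asymptotically optimal among all well-posed regularizers, although least squares has vanishing error. Repeated sampling of every pair only reduces $\sigma^2$. Taking $N=\lfloor e^{\gamma^2h/96}\rfloor$, a small squared error $\epsilon$ therefore requires order $N/\epsilon$ unit-variance samples, in place of $h/\epsilon$.

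The obstruction remains when $Q^*$ is known to be one of a few given functions.

**Theorem 3.8.** *Let $X$ have entries $\pm1/\sqrt h$ and coherence $\mu\le\gamma/4$, where $\gamma\ge1/2$. Let $f_1,\dots,f_h$ be the columns of $\sqrt hX$, and let $\sigma=1$. Suppose that $(\Omega,\eta)$ is well posed at $\gamma$, and that*
$$\mathbb E\|\widehat Q-Q^*\|_D^2\le\epsilon^2\qquad\text{for each }Q^*\in\{\pm f_1,\dots,\pm f_h\}.$$
*Then $\epsilon+(1-\gamma)\ge1/(264h)$. If $\Omega$ is convex, then $\epsilon\ge1/(264h)$.*

Both theorems are proved in Appendix A.5. Such features exist with $h=O(\log N)$. For them, the error of a convex regularizer is at least of order $1/\log N$. A nonconvex regularizer can escape this bound only when $N$ is exponential in $1/(1-\gamma)$.

Stability alone does not cause this second obstruction. Borrowing the pairwise partitions of Xie and Jiang (2021), define
$$Gy(z)=\max_j\min_l\ \operatorname{avg}\{y(z'):f_j(z')=f_j(z),\ f_l(z')=f_l(z)\}.$$
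The map $G$ is non-expansive in $\|\cdot\|_\infty$, so $G\mathcal T$ is a contraction on every MDP. If $Q^*=\pm f_i$, taking $j=i$ and then $l=i$ bounds its error by the largest absolute noise average over a cell. For random features this is $O(\sqrt{\log h/N})$. So a stable method can attain the parametric rate here, and Theorem 3.8 limits specifically those stable methods that minimize a penalized loss.

## 4 Algorithm

At step $k$ we draw $z_k\sim d$ independently of the past. We observe a reward $r_k$ with mean $R(z_k)$ and bounded variance, and a next state $s_k'$. The TD error is
$$\delta_k=r_k+\gamma\max_{z\in s_k'}Q_k(z)-Q_k(z_k),$$
where the maximum is zero on termination. The step-sizes $\alpha_k\in(0,1]$ are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Our algorithm follows each tabular update by a proximal step:
$$Q_{k+1}\in\operatorname*{arg\,min}_u\ \tfrac12\|u-Q_k-\alpha_k\delta_ke_{z_k}\|_2^2+\alpha_k\eta\,\Omega(u).\tag{4}$$
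It has one time-scale and no target network, and it does not need to know $d$. For $\Omega_X$ it becomes $Q_k=X\theta_k$ with
$$\theta_{k+1}=\theta_k+\alpha_k(X^\top X+\alpha_k\eta I)^{-1}\big(x(z_k)\delta_k-\eta\theta_k\big).$$
This is a preconditioned form of RegQ,
$$\theta_{k+1}=\theta_k+\alpha_k\big(x(z_k)\delta_k-\eta\theta_k\big).\tag{5}$$
The *expected version* of (4) or (5) replaces $\delta_ke_{z_k}$ by its conditional mean $D(\mathcal TQ_k-Q_k)$. We compare these algorithms with the idealized target network iteration
$$Q_{k+1}\in\Gamma_\eta\mathcal TQ_k.\tag{6}$$

## 5 Convergence Analysis

Call an algorithm *universally convergent* if, for every MDP, every $d$ and every $\eta>0$, its Q-functions converge to a limit that depends neither on the initialization nor on the choice of minimizers. For (4) and (5) we require this of the expected version and, with probability one, of the sampled version.

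**Theorem 5.1.** *Under Assumption 2.1, the following are equivalent.*

1. *The RPBE has a unique solution for every MDP, every $d$ and every $\eta>0$.*
2. *The target network iteration (6) is universally convergent.*
3. *The single time-scale algorithm (4) is universally convergent.*
4. *The regularizer satisfies the clipping inequality (3).*

*The last statement implies the others without Assumption 2.1, and the limit is $Q_\eta$.*

The proof is in Appendix A.6. The preconditioner in (4) cannot be dropped. Recall the matrix $K$ of Theorem 3.4.

**Theorem 5.2.** *RegQ (5) is universally convergent for every number $m$ of blocks if and only if $K$ is diagonal.*

The proof is in Appendix A.7. Thus RegQ admits arbitrarily small weights exactly for state-action aggregation, up to signs, scaling of the groups and a rotation of the parameter.

## 6 Examples

**Convex penalties on differences.** The function $S_c$ is odd, nondecreasing and 1-Lipschitz. Hence the operation in (3) replaces the numbers $a=u(z)\pm u(z')$ and $b=v(z)\pm v(z')$ by $a-t(a-b)$ and $b+t(a-b)$, for some $t\in[0,\frac12]$.

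It follows that $\phi(u(z)\pm u(z'))$ satisfies (3) for every convex $\phi$, and so does $\phi(u(z))$. Inequality (3) is preserved by sums and by minimizing over auxiliary coordinates. This covers graph Laplacians, total variation, and monotonicity and Lipschitz constraints.

**Oscillations.** Both outputs of the operation in (3) are nondecreasing functions of $u(z)$ and $v(z)$, and their sum is $u(z)+v(z)$. Therefore $\max_Cu+\max_Cv$ cannot increase and $\min_Cu+\min_Cv$ cannot decrease. This proves (3) for $\Omega_{\mathcal C}$.

**Tile coding.** For nested tilings, $\Omega_X$ is a sum of squared differences along a tree, minimized over the values at interior nodes. It therefore satisfies (3), and (4) converges. By Theorem 5.2, plain RegQ can still fail for these features.

Offset tilings behave differently. The tilings $\{1,2\},\{3,4\}$ and $\{1\},\{2,3\},\{4\}$ give a matrix $K^{-1}$ with first row $\frac15(4,-3,2,-1)$, so (3) fails.

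**ReLU networks.** Consider a two-layer network with weight decay and unpenalized biases, on the inputs $\{-2,-1,0,1,2\}$. Its penalty is at least the total change of slope of the function it computes (cf. Savarese et al., 2019). The function $u(z)=z$ costs at most $1$. Its clipping to $[-1,1]$ has successive slopes $0,1,1,0$ and costs at least $2$. Thus (3) fails with $v=-u$ and $c=2$, at any width.

## 7 Conclusion

The regularizers that stabilize Q-learning on every MDP with arbitrarily small weight are described by one inequality. They need no target network, and they include nonlinear penalties far more powerful than averagers. With noisy data and incoherent features, however, no well-posed regularizer asymptotically improves on a table.

Our results do not cover penalties that depend on the transitions, or guarantees restricted to special MDPs or sampling distributions. We also leave open whether the rate $1/\log N$ in Theorem 3.8 can be attained.

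## A Appendix

We abbreviate $\Gamma_\eta$ to $\Gamma$. Gradients in A.1 and A.2 are taken for $\langle\cdot,\cdot\rangle_D$, while $\partial\Omega$ always denotes the Euclidean subdifferential.

### A.1 Proof of Lemma 3.2

With $P=0$, equation (2) reads $Q\in\Gamma R$. Hence $\Gamma$ is single-valued. All three claims follow from the implication
$$y'-y=\gamma P(\Gamma y'-\Gamma y)\ \text{ for a substochastic matrix }P\quad\Longrightarrow\quad y'=y.\tag{7}$$
To prove (7), let each pair be its own state, and put $R=y-\gamma P\Gamma y$. Then $\mathcal T\Gamma y=y$ and $\mathcal T\Gamma y'=y'$, so both $\Gamma y$ and $\Gamma y'$ solve (2). They must coincide, which gives $y'=y$.

**(a)** Define
$$\Phi(y)=\max_u\ \langle y,u\rangle_D-\tfrac12\|u\|_D^2-\eta\Omega(u).$$
This function is finite and convex, $\Phi(y)\le\frac12\|y\|_D^2$, and $\Gamma y$ is a subgradient at $y$. The map $\Gamma$ is locally bounded. Its graph is closed because $\Omega$ is lower semicontinuous and $\Phi$ is continuous. Thus $\Gamma$ is continuous, so $\Phi$ is continuously differentiable with $\nabla\Phi=\Gamma$.

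Put $\Psi(y)=\frac12\|y\|_D^2-\gamma\Phi(y)$. By (7) with $P=I$, the map $\nabla\Psi$ is injective. Moreover, $\Psi(y)\ge\frac{1-\gamma}2\|y\|_D^2$. For any $y_0$, the function $\Psi-\langle\nabla\Psi(y_0),\cdot\rangle_D$ therefore has a global minimizer, which must be its only critical point $y_0$. Hence $\Psi$ lies above all its tangent planes and is convex.

If $\Phi$ and $\frac1{2\gamma}\|\cdot\|^2-\Phi$ are both convex, then $\nabla\Phi$ is $\gamma$-cocoercive (Bauschke and Combettes, 2010). This is statement (a).

**(b)** Suppose that $\Delta=(\Gamma y'-\Gamma y)(z_0)>t/\gamma$ for some $z_0$. Let $z$ move to $z_0$ with probability $(y'-y)(z)/(\gamma\Delta)\in[0,1]$ and terminate otherwise. Then (7) gives $y'=y$, which contradicts $\Delta>0$.

**(c)** The map $\Gamma$ acts by the same map $\Gamma^0$ on each block. Suppose that $a\ne b$ and $\gamma M\ge\|a-b\|_\infty$, where $M=\|\Gamma^0a-\Gamma^0b\|_\infty$. Take $y=(a,b,0,\dots,0)$ and $y'=(b,a,0,\dots,0)$.

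The vector $\Gamma y'-\Gamma y$ takes both values $M$ and $-M$, and each entry of $y'-y$ lies in $[-\gamma M,\gamma M]$. So the hypothesis of (7) holds for a stochastic $P$, which contradicts $a\ne b$. The resulting strict inequality for $\Gamma^0$ gives (c) block by block. ∎

### A.2 Proof of Theorem 3.3

For positive weights $\nu$, write $\|u\|_{p,\nu}^p=\sum_z\nu(z)|u(z)|^p$.

**Lemma A.1.** *Assume (3). For all positive weights $\nu$ and all $t>0$, the map*
$$y\mapsto\operatorname*{arg\,min}_u\ \tfrac12\|u-y\|_{2,\nu}^2+t\,\Omega(u)$$
*is single-valued. It is non-expansive in $\|\cdot\|_{p,\nu}$ for every even $p\ge4$, and in $\|\cdot\|_\infty$.*

*Proof.* Midpoint convexity and lower semicontinuity make $\Omega$ convex, so the minimizer is unique. Let $u,u'$ be the images of $y,y'$, and put $w=u-u'$. Then
$$g=\nu\,(y-u)/t\in\partial\Omega(u),\qquad g'=\nu\,(y'-u')/t\in\partial\Omega(u').$$
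Bounding the left side of (3) from below by the subgradient inequalities gives $(g-g')^\top S_c(w)\ge0$ for all $c\ge0$. Since
$$w^{p-1}=(p-1)(p-2)\int_0^\infty S_c(w)\,c^{p-3}\,dc,$$
we obtain $\sum_z\nu\,(y-y'-w)\,w^{p-1}\ge0$. Hölder's inequality yields $\|w\|_{p,\nu}\le\|y-y'\|_{p,\nu}$. Letting $p\to\infty$ gives the last claim. ∎

Part (a) of the theorem follows by taking $\nu=d$ and applying Banach's fixed-point theorem.

For (b), fix $\eta$ in the given sequence and let $d$ be uniform. We first show that $\Gamma$ is non-expansive in $\|\cdot\|_\infty$. Under (A2), let $\gamma\uparrow1$ in Lemma 3.2(c).

Under (A1), $\Gamma$ commutes with adding constants. Suppose that $y\le y'\le y+t\mathbf 1$. Apply Lemma 3.2(b) to $y'$ and $y+t\mathbf 1$, and let $\gamma\uparrow1$. This gives $\Gamma y+t\mathbf 1-\Gamma y'\le t\mathbf 1$, that is, $\Gamma y\le\Gamma y'$. An order-preserving map that commutes with adding constants is non-expansive in $\|\cdot\|_\infty$.

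Next, let $M_\eta(y)=\frac12\|y\|_D^2-\Phi(y)$ be the minimum value in (1). It is convex, as the limit of the functions $\Psi$ of A.1 when $\gamma\uparrow1$, and $\nabla M_\eta(y)=y-\Gamma y$.

Put $s=S_c(u-v)$, $\tilde u=u-s/2$ and $\tilde v=v+s/2$. By convexity,
$$M_\eta(u)+M_\eta(v)-M_\eta(\tilde u)-M_\eta(\tilde v)\ge\tfrac12\big\langle s,\;(\tilde u-\tilde v)-(\Gamma\tilde u-\Gamma\tilde v)\big\rangle_D.$$
Wherever $s\ne0$ we have $\tilde u-\tilde v=c\operatorname{sign}(s)$. Also $\|\Gamma\tilde u-\Gamma\tilde v\|_\infty\le\|\tilde u-\tilde v\|_\infty\le c$. The right side is therefore non-negative, so $M_\eta$ satisfies (3).

The Moreau envelopes $M_\eta/\eta$ of a lower semicontinuous function bounded below increase to it pointwise as $\eta\downarrow0$ (Rockafellar and Wets, 1998, Theorem 1.25). Hence $\Omega$ satisfies (3). ∎

### A.3 Proof of Theorem 3.4

Inequality (3) holds for a sum over blocks exactly when it holds on each block. Write $X_0=EB$, where each row of $E$ is zero or a signed unit coordinate vector. Since $E$ is injective and $S_c(Ew)=ES_c(w)$, it suffices to treat $\Omega_B$.

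Suppose that (3) holds. Taking $v=0$ shows that the range of $B$ is closed under every $S_c$. The rows of $B$ are nonzero and distinct up to sign. So for generic $\theta$, the entries of $B\theta$ have distinct absolute values $0<t_1<\dots<t_r$. The vectors $S_c(B\theta)$ for $c=0,t_1,\dots,t_{r-1}$ form a triangular basis of $\mathbb R^r$. Thus $B$ has full row rank and $K$ is invertible.

When $K$ is invertible, $\Omega_B(w)=\frac12w^\top Lw$. By the parallelogram law, (3) then says that clipping $w$ to $[-c,c]$ never increases $w^\top Lw$.

If this holds, take $c=1$, $w_i=1+t$ and $w_j=-\operatorname{sign}(L_{ij})$ for $j\ne i$. The derivative of $w^\top Lw$ at $t=0^+$ must be non-negative, which gives $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$.

Conversely, diagonal dominance makes $w^\top Lw$ a non-negative combination of terms $w_i^2$ and $(w_i\pm w_j)^2$. Clipping is odd and 1-Lipschitz, so it increases none of them. ∎

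### A.4 Proofs of Lemma 3.5 and Theorem 3.6

*Lemma 3.5.* By Theorem 3.3(a),
$$\|Q_\eta-Q^*\|_\infty\le\gamma\|Q_\eta-Q^*\|_\infty+\|\Gamma Q^*-Q^*\|_\infty.$$
Since $u=\Gamma(u+\eta D^{-1}g)$, non-expansiveness bounds the last term by $2\|u-Q^*\|_\infty+\eta\|D^{-1}g\|_\infty$. The final claim holds because the points that have a subgradient are dense in the domain of a convex function. ∎

*Theorem 3.6.* For the positive distributions $(1-\tau)d+\tau/N$, solutions exist by Theorem 3.3. They are bounded by $\|R\|_\infty/(1-\gamma)$, because $\Gamma0=0$ and $\Gamma$ is non-expansive. The objective in (1) is jointly continuous in $(u,y,d)$, so any limit point as $\tau\downarrow0$ solves (2).

Now let $Q$ be any solution, and put $e=\|Q-Q^*\|_\infty$. The function $\Omega_{\mathcal C}$ is $|\mathcal C|$-Lipschitz in each coordinate. Optimality gives $d(z)|Q(z)-\mathcal TQ(z)|\le\eta|\mathcal C|$, and hence
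$$|Q(z)-Q^*(z)|\le\gamma e+\eta|\mathcal C|/d_+\qquad\text{for }z\in\operatorname{supp}d.\tag{8}$$

Let $I_C$ be the smallest interval containing the values of $Q$ on $C\cap\operatorname{supp}d$. For any $z$, the intervals $I_C$ with $C\ni z$ intersect pairwise by hypothesis, so they have a common point. Replace $Q(z)$ by such a point at every $z$ outside the support.

This leaves the quadratic loss unchanged, and makes the oscillation on each $C$ equal to the length of $I_C$. Since $Q$ was a minimizer, it must already satisfy $Q(z)\in I_C$ for all $z\in C$. Together with (8), this gives
$$|Q(z)-Q^*(z)|\le\gamma e+\eta|\mathcal C|/d_++\operatorname{osc}_CQ^*\qquad\text{whenever }z\in C.$$
Minimize over $C\ni z$, maximize over $z$, and rearrange. ∎

### A.5 Proofs of Theorems 3.7 and 3.8

We use two priors under which the coordinates of $\theta$ are independent. The standard normal density has Fisher information $\mathcal I=1$. The density $\sqrt h\cos^2(\pi\sqrt h\,t/2)$ on $|t|\le1/\sqrt h$ has Fisher information $\mathcal I=\pi^2h$.

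**Lemma A.2.** *Let $(\Omega,\eta)$ be well posed at $\gamma$, and suppose $\mu\le\gamma/2$. For $Q^*=X\theta$ under either prior,*
$$\mathbb E\|\widehat Q-Q^*\|_D^2\ge\frac{(1-2\mu/\gamma)^2}{\mathcal I+\sigma^{-2}}.$$

*Proof.* By Lemma 3.2(a), $\Gamma$ is Lipschitz. Its Jacobian $J$ exists almost everywhere and satisfies $\mathbf 1^\top J\mathbf 1\ge0$. Apply Lemma 3.2(b) in the direction of the indicator of $\{z':J_{zz'}>0\}$. This gives $\sum_{z'}\max(J_{zz'},0)\le1/\gamma$ for every $z$. Consequently,
$$\sum_{z,z'}|J_{zz'}|=2\sum_{z,z'}\max(J_{zz'},0)-\mathbf 1^\top J\mathbf 1\le\frac{2N}\gamma.\tag{9}$$

Let $\psi(\theta)$ be minus the gradient of the log prior density, and put $W=X\psi-\xi/\sigma$. The feature vectors have unit length, so
$$\mathbb E\langle Q^*,W\rangle_D=1,\qquad\mathbb E\|W\|_D^2=\mathcal I+\sigma^{-2}.$$

The map $q\mapsto\mathbb E_\xi\Gamma(q+\sigma\xi)$ is smooth, with Jacobian $\mathbb E_\xi J(q+\sigma\xi)$. Integration by parts in $\theta$ and in $\xi$ produces no boundary terms, and gives
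$$\mathbb E\langle\widehat Q,X\psi\rangle_D=\frac1N\sum_{z,z'}\mathbb E[J_{zz'}]\,x(z)^\top x(z'),\qquad\mathbb E\langle\widehat Q,\xi/\sigma\rangle_D=\frac1N\sum_z\mathbb E[J_{zz}].$$
The diagonal terms cancel in the difference. By (9), $\mathbb E\langle\widehat Q,W\rangle_D\le2\mu/\gamma$. Therefore $\mathbb E\langle Q^*-\widehat Q,W\rangle_D\ge1-2\mu/\gamma$, and the Cauchy–Schwarz inequality finishes the proof. ∎

Theorem 3.7 is the case $\mathcal I=1$.

*Theorem 3.8.* We may assume $\epsilon\le1$. Let $\kappa=1$ if $\Omega$ is convex, and $\kappa=\gamma$ otherwise. Lemma 3.2(a) holds with $\kappa$ in place of $\gamma$, since the proximal map of a convex function is firmly non-expansive.

We show that accuracy at the candidates extends to their convex hull. Let $q=\sum_j\lambda_jq_j$ be a convex combination of candidates $q_j\in\{\pm f_1,\dots,\pm f_h\}$. Using the same noise $\xi$ throughout, put
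$$e=\Gamma(q+\xi)-q,\qquad e_j=\Gamma(q_j+\xi)-q_j,\qquad a_j=q-q_j,\qquad b_j=e-e_j.$$
Cocoercivity reads $\langle a_j+b_j,a_j\rangle_D\ge\kappa\|a_j+b_j\|_D^2$. Equivalently,
$$\kappa\|b_j\|_D^2\le(1-\kappa)\|a_j\|_D^2+(1-2\kappa)\langle a_j,e-e_j\rangle_D.$$
We have $\sum_j\lambda_ja_j=0$ and $\sum_j\lambda_j\|a_j\|_D^2=1-\|q\|_D^2\le1$. Averaging over $j$ removes $e$ from the right side. Taking expectations and using Cauchy–Schwarz,
$$\kappa\,\mathbb E\sum_j\lambda_j\|b_j\|_D^2\le1-\kappa+\epsilon.$$
Since $e=e_j+b_j$ and $\kappa\ge1/2$,
$$\mathbb E\|e\|_D^2\le2\epsilon^2+4(1-\kappa+\epsilon)\le6(\epsilon+1-\kappa).$$

Under the second prior, $X\theta=\sum_j(\theta_j/\sqrt h)f_j$ always lies in this convex hull. Lemma A.2 now gives
$$6(\epsilon+1-\kappa)\ge\frac1{4(\pi^2h+1)}\ge\frac1{44h}.\qquad∎$$

### A.6 Proof of Theorem 5.1

Theorem 3.3 shows that statement 1 implies statement 4, and that statement 4 implies statements 1 and 2.

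*Statements 2 and 3 each imply statement 4.* Let $d$ be uniform and let $Q$ solve (2). The constant sequence $Q$ is a trajectory of (6).

It is also a trajectory of the expected version of (4). Indeed, up to an additive constant, the objective of that step divided by $\alpha_k$ is
$$\tfrac12\|u-\mathcal TQ\|_D^2+\eta\Omega(u)+\Big(\frac1{2\alpha_k}-\frac1{2N}\Big)\|u-Q\|_2^2,$$
which $Q$ minimizes. Universal convergence of either algorithm thus implies well-posedness for all $\eta$ and $\gamma$, and Theorem 3.3(b) applies.

*Statement 4 implies statement 3.* Put $F(Q)=D(\mathcal TQ-Q)$. Equation (2) says that $F(Q_\eta)\in\eta\,\partial\Omega(Q_\eta)$. Hence the proximal map in (4) sends $Q_\eta+\alpha_kF(Q_\eta)$ to $Q_\eta$.

Let $d_{\min}=\min_zd(z)$, and choose an even $p\ge4$ with $\rho=\gamma d_{\min}^{-1/p}<1$. Put $w_k=Q_k-Q_\eta$ and $\zeta_k=\delta_ke_{z_k}-F(Q_\eta)$. Lemma A.1 with unit weights gives
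$$\|w_{k+1}\|_p\le\|w_k+\alpha_k\zeta_k\|_p.$$
Writing $\mathbb E_k$ for expectation given the past, we have, for a constant $C$,
$$\mathbb E_k\zeta_k=F(Q_k)-F(Q_\eta),\qquad\mathbb E_k\|\zeta_k\|_p^2\le C(1+\|w_k\|_p^2).$$
Since $\|w\|_\infty\le d_{\min}^{-1/p}\|w\|_{p,d}$, the drift satisfies
$$\sum_zw_k^{p-1}\,\mathbb E_k\zeta_k\le\gamma\|w_k\|_\infty\|w_k\|_{p,d}^{p-1}-\|w_k\|_{p,d}^p\le-(1-\rho)d_{\min}\|w_k\|_p^p.\tag{10}$$

Now use the standard smoothness inequality
$$\|w+v\|_p^2\le\|w\|_p^2+2\|w\|_p^{2-p}\sum_zw^{p-1}v+(p-1)\|v\|_p^2,$$
whose middle term is zero when $w=0$. For $V_k=\|w_k\|_p^2$ it yields
$$\mathbb E_kV_{k+1}\le(1+pC\alpha_k^2)V_k-2(1-\rho)d_{\min}\alpha_kV_k+pC\alpha_k^2.$$
By the theorem of Robbins and Siegmund (1971), $V_k$ converges and $\sum\alpha_kV_k<\infty$ almost surely. As $\sum\alpha_k=\infty$, the limit is zero. The same calculation covers the expected version. ∎

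### A.7 Proof of Theorem 5.2

*Sufficiency.* Suppose that $K$ is diagonal. Treating all blocks together, write $X=EB$ as in A.3, and put $v=B\theta$. The mean increment of $v_j$ under (5), divided by $\alpha_k$, is
$$c_j\big(H_j(v)-v_j\big)-\eta v_j.$$
Here $c_j>0$, and $H_j(v)$ is the $d$-weighted average of $E_{zj}(\mathcal TEv)(z)$ over group $j$.

The map $H$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. So the equations $v_j=c_jH_j(v)/(c_j+\eta)$ have a unique solution. Estimate (10) holds around it, up to a positive factor, with $d$ replaced by the normalized weights $c_j$. The term containing $\eta$ only adds a non-positive drift. The rest of A.6 then proves convergence of $v_k$, and hence of $X\theta_k=Ev_k$.

*Necessity.* Every solution of (2) gives an equilibrium of the expected version of (5). Universal convergence therefore implies well-posedness, so $K$ is invertible by Theorems 3.3 and 3.4.

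Suppose that $K_{12}\ne0$, and let $\widetilde K$ be the corresponding $2\times2$ principal submatrix. Let $z_1^{(l)},z_2^{(l)}$ be the pairs carrying these two rows in block $l\in\mathbb Z/m\mathbb Z$, where $4$ divides $m$. Put $\omega=e^{2\pi i/m}$, and choose $l_0=\pm m/4$ so that $\omega^{l_0}=-i\operatorname{sign}(K_{12})$.

Let each pair be its own state, and let all rewards be zero. Use the transitions
$$z_1^{(l)}\to z_1^{(l+1)},\qquad z_2^{(l)}\to z_1^{(l+l_0)},$$
and let all other pairs terminate. For the moment, take $\gamma=1$ and $\eta=0$, with sampling weights $\epsilon$ on each $z_1^{(l)}$, $1$ on each $z_2^{(l)}$, and $0$ elsewhere.

The expected recursion is $\theta_{k+1}=(I+\alpha_kA)\theta_k$, where $A=X^\top D(\gamma P-I)X-\eta I$. The nonzero eigenvalues of $A$ are those of $XX^\top D(P-I)$ restricted to the $2m$ chosen pairs. On vectors of the form $(\omega^la_1,\omega^la_2)_l$, this matrix acts as
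$$\widetilde K\begin{pmatrix}\epsilon(\omega-1)&0\\ \omega^{l_0}&-1\end{pmatrix}.$$
Its determinant is $\epsilon(1-\omega)\det\widetilde K$, and its trace is $-(K_{22}+i|K_{12}|)+O(\epsilon)$. So one eigenvalue is
$$\lambda=\epsilon\det\widetilde K\;\frac{\omega-1}{K_{22}+i|K_{12}|}+O(\epsilon^2).$$
The real part of the leading term has the sign of
$$|K_{12}|\sin(2\pi/m)-K_{22}\big(1-\cos(2\pi/m)\big),$$
which is positive for large $m$. Thus $\operatorname{Re}\lambda>0$ for small $\epsilon$.

Normalize the weights. By continuity, an eigenvalue $\lambda$ with positive real part persists for some positive $d$, some $\gamma<1$ and some $\eta>0$. Its eigenvector is not in $\ker X$, on which $A=-\eta I$. Since $\prod_k|1+\alpha_k\lambda|=\infty$, the sequence $X\theta_k$ is unbounded when started from the real or the imaginary part of that eigenvector. This contradicts universal convergence. ∎
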